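\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{A Sharp Lower Bound on the Zero-Error Capacity of Finite-State Additive Noise Channels with Finitely Many Feedback Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a $q$-ary channel with finite-state additive noise of topological entropy $h$, the zero-error feedback capacity is known to be zero or $\log q-h$, and the zero-error capacity $C_0$ without feedback is at least $\log q-2h$. This paper shows that these two rates are the end points of one sharp bound. If $C_0>0$, a single $B$-valued feedback symbol, sent once in an arbitrarily long block, achieves the rate $\frac{BC_0}{BC_0+h}(\log q-h)$. For $2h<\log q$, this is at least the harmonic mean of $\log q-2h$ and $\log q-h$ with weights $1/B$ and $1-1/B$. For every $q$ and $B$, this mean is the best lower bound that is a continuous function of $h$, even if the feedback may be spread over any number of rounds. It is attained by explicit channels whose state graphs are not strongly connected, and approached by strongly connected ones. We also give a strongly connected channel with $C_0=0$ and positive zero-error feedback capacity, which refutes an earlier positivity criterion. On that channel, $\log n+O(1)$ feedback bits are necessary and sufficient for each positive rate below the feedback capacity, where $n$ is the blocklength.
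\end{abstract}

\section{Introduction}

Shannon \cite{shannon} showed that noiseless feedback can increase the zero-error capacity $C_0$ of a discrete memoryless channel, and he determined the resulting capacity $C_{0f}$. Zhao and Permuter \cite{zhao} treated finite-state channels whose state is known at both ends. Saberi, Farokhi and Nair \cite{sfn,sfnj} dispensed with state information for additive noise generated by a strongly connected finite-state machine. They proved that
\begin{align}
C_{0f}\in\{0,\ \log q-h\},\qquad C_0\ge \log q-2h, \label{known}
\end{align}
where $q$ is the alphabet size and $h$ is the topological entropy of the noise. The first statement assumes that every output symbol is returned to the encoder, and the second that nothing is returned.

Intermediate amounts of feedback have been studied for channels that corrupt a bounded fraction of the symbols. Haeupler, Kamath and Velingker \cite{hkv} considered feedback of a fraction of the blocklength. Gupta, Guruswami and Zhang \cite{ggz} proved that logarithmically many bits are necessary and sufficient to approach the best binary error resilience. Closest to the present work, Ruzomberka, Jang, Love and Poor \cite{rjlp} showed that $O(1)$ bits achieve the full-feedback capacity when the error fraction is small. So the usefulness of bounded feedback is already known in that model.

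In this paper, we ask how much rate is guaranteed by each \emph{fixed} amount of feedback on a finite-state additive noise channel. Let $C_{0,B}$ be the zero-error capacity when the entire feedback in a block takes at most $B$ values. We prove (Theorem~\ref{thm:main}) that, whenever $C_0>0$,
\begin{align*}
C_{0,B}\ \ge\ \frac{BC_0}{BC_0+h}\,(\log q-h).
\end{align*}
We then construct channels with a matching converse that covers all interactive uses of the feedback (Theorem~\ref{thm:sharp}). This determines the best continuous lower bound in terms of $h$, for every $q$ and $B$ (Corollary~\ref{cor}). For $2h<\log q$, its cases $B=1$ and $B\to\infty$ are the two statements in \eqref{known}. Finally, Theorem~\ref{thm:log} treats channels with $C_0=0<C_{0f}$. Such channels exist, contrary to \cite[Thm.~1]{sfn}.

Section~\ref{sec:model} gives the model and states the results. Sections~\ref{sec:main}--\ref{sec:log} contain the proofs, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes.

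Logarithms are binary. The alphabet is $\X=\{0,\dots,q-1\}$ with $q\ge2$, and $\oplus,\ominus$ act modulo $q$, entrywise on vectors and elementwise on sets. We write $x_{1:n}$ for $(x_1,\dots,x_n)$. A \emph{window} of a sequence is a block of consecutive entries.

\section{Channel Model and Main Results}\label{sec:model}

\begin{defi}[Finite-state additive noise channel]\label{def:ch}
Take a finite directed graph whose edges are labeled by elements of $\X$, and in which every vertex has an outgoing edge. Let $\Z_n$ be the set of label sequences of walks of length $n$, starting anywhere. The channel maps $x_{1:n}$ to $y_{1:n}=x_{1:n}\oplus z_{1:n}$, where $z_{1:n}\in\Z_n$ is arbitrary. Neither end is told the state. We call the channel \emph{irreducible} if the graph is strongly connected, has no parallel edges, and has distinct labels on the edges leaving each vertex.
\end{defi}

The irreducible channels are those of \cite{sfn}. A window of a noise sequence is again a noise sequence. Hence zero-error codes can be used one after another, and the \emph{topological entropy}
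\[
h=\lim_{n\to\infty}\tfrac1n\log|\Z_n|
\]
exists by subadditivity. For an irreducible channel it is the logarithm of the Perron value of the graph \cite[Lemma~1]{sfn}.

\begin{defi}[Codes with limited feedback]\label{def:code}
In a code of length $n$, the receiver returns a symbol $u_i=\phi_i(y_{1:i})$ noiselessly after the $i$th channel use. The input $x_i$ is a function of the message $m$ and of $u_{1:i-1}$. A \emph{transcript} is a sequence $u_{1:n}$ that occurs for some message and some noise in $\Z_n$. The code is \emph{zero-error} if no output sequence can arise from two different messages. Let $M(n,B)$ be the largest number of messages in a zero-error code with at most $B$ transcripts, and set
\[
C_{0,B}=\liminf_{n\to\infty}\tfrac1n\log M(n,B).
\]
\end{defi}

A code that returns $b$ bits in total at prearranged times has at most $2^b$ transcripts. The definition also allows the feedback times to depend on the output, with silence counted as a symbol. No feedback and complete feedback correspond to $M(n,1)$ and $M(n,q^n)$. Both sequences are supermultiplicative, so their exponential growth rates exist and equal $C_0$ and $C_{0f}$. Note that $M(n,B)$ is nondecreasing in $n$, since a channel use can be ignored.

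We first give the bound.

\begin{thm}\label{thm:main}
For every finite-state additive noise channel with $C_0>0$ and every integer $B\ge1$,
\begin{align}
\frac{BC_0}{BC_0+h}\,(\log q-h)\ \le\ C_{0,B}\ \le\ \log q-h. \label{main}
\end{align}
The lower bound is achieved by codes that use the feedback link only once.
\end{thm}

The next theorem shows that \eqref{main}, together with the trivial bound $C_{0,B}\ge C_0$, can hold with equality.

\begin{thm}\label{thm:sharp}
Let $\eta$ and $\gamma$ be positive rational multiples of $\log q$. Put $c=\log q-\eta$, assume $c-\eta\le\gamma<c$, and let $\kappa=\eta/(c-\gamma)\ge1$. There is a finite-state additive noise channel with $h=\eta$ and $C_0=\gamma$ for which
\begin{align}
C_{0,B}=\max\Big\{\gamma,\ \frac{B\gamma}{B\gamma+\eta}\,c\Big\} \label{exact}
\end{align}
in each of the following cases:
\begin{itemize}
\item[(i)] $\gamma=\log q-2\eta$, that is $\kappa=1$, and $B$ is arbitrary;
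\item[(ii)] $B\le\kappa$;
\item[(iii)] $B\ge2\kappa\lceil(c-\gamma)/\gamma\rceil$.
\end{itemize}
The channel does not depend on $B$. There is also a sequence of irreducible channels, all with $C_0=\gamma$, along which $h\to\eta$ and, in the same cases, $C_{0,B}$ tends to the right side of \eqref{exact}.
\end{thm}

\begin{cor}\label{cor}
Fix $q$ and $B$. Define
\begin{align}
\Phi_B(h)=\left(\frac{1/B}{\log q-2h}+\frac{1-1/B}{\log q-h}\right)^{-1}\quad\text{if }2h<\log q, \label{phi}
\end{align}
and $\Phi_B(h)=0$ otherwise. Every finite-state additive noise channel satisfies $C_{0,B}\ge\Phi_B(h)$. Conversely, if $\Psi$ is continuous on $[0,\log q]$ and $C_{0,B}\ge\Psi(h)$ for all irreducible channels, then $\Psi\le\Phi_B$.
\end{cor}

\noindent\textbf{Remarks:}
\begin{itemize}
\item For $2h<\log q$, we have $\Phi_1(h)=\log q-2h$ and $\Phi_B(h)\to\log q-h$ as $B\to\infty$. In particular, the factor $2$ in \eqref{known} cannot be reduced for any $q$.
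\item If $C_0>0$, then $b$ feedback bits leave a gap to $C_{0f}$ of at most $2^{-b}hC_{0f}/C_0$. So $\log(1/\varepsilon)+O(1)$ bits suffice for a gap of $\varepsilon$. On the channel satisfying \eqref{exact}, that many are necessary.
\item If $C_0>0$ and $B(C_{0f}-C_0)>h$, then \eqref{main} gives $C_{0,B}>C_0$. Case (ii) shows that this threshold is exact: at or below it, the feedback can be useless.
\item When $1<\kappa<B<2\kappa\lceil(c-\gamma)/\gamma\rceil$, we do not claim that \eqref{main} is the best bound for a prescribed value of $C_0$. Corollary~\ref{cor} has no such exception.
\end{itemize}

The last theorem does not assume $C_0>0$.

\begin{thm}\label{thm:log}
(a) If a finite-state additive noise channel has $C_{0f}>0$, then for every $0<R<\log q-h$ there is an integer $K$ such that $M(n,Kn)\ge2^{nR}$ for all large $n$.

(b) There is an irreducible channel with $q=7$ and $C_{0f}=\log7-\frac13\log51>0$ such that $M(n,B)\le7^{6(B-1)}$ for all $n$ and $B$.
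\end{thm}

\noindent\textbf{Remark:} Part (a) gives the first statement of \eqref{known} with only $\log n+O(1)$ feedback bits. On the channel in (b), every positive rate needs $\log n-O(1)$ bits. This channel has $C_0=0<C_{0f}$, whereas \cite[Thm.~1]{sfn} asserts that the two capacities vanish together. The statements in \eqref{known} are not affected.

\section{Proof of the Capacity Bounds}\label{sec:main}

The coding scheme combines a zero-error list code, as in Elias \cite{elias}, with a hash function chosen by the receiver, as in Orlitsky \cite{orlitsky}. A choice among $B$ hash functions divides the required hash length by about $B$. The following lemma makes this precise.

\begin{lem}\label{lem:hash}
Let $k,k',\Lambda,B,B'$ be positive integers and let $D=|\Z_k|$. If $M(k',B')\ge\Lambda^2D^{1/B}$, then
\[
M(k+k',BB')\ \ge\ \frac12\left\lfloor \frac{q^{k(1-1/\Lambda)}}{D}\right\rfloor .
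\]
If $B'=1$, the code achieving this uses the feedback link only once.
\end{lem}

\begin{proof}
Let $M_0=\lfloor q^{k(1-1/\Lambda)}/D\rfloor$. Draw $x(1),\dots,x(M_0)$ independently and uniformly from $\X^k$. The \emph{list} of $y\in\X^k$ is $\{m: y\ominus x(m)\in\Z_k\}$. It has more than $\Lambda$ elements with probability at most
\[
(M_0Dq^{-k})^{\Lambda+1}\le q^{-k(\Lambda+1)/\Lambda}<q^{-k}.
\]
We can therefore fix the codewords so that every list has at most $\Lambda$ elements.

Let $Q=M(k',B')$. Draw independent uniformly random functions $\psi_1,\dots,\psi_B$ from $\{1,\dots,M_0\}$ to $\{1,\dots,Q\}$. Call $y$ \emph{bad} if no $\psi_j$ is injective on its list. This has probability at most
\[
\Big(\frac{\Lambda^2}{2Q}\Big)^B\le\frac1{2D}.
\]
Each codeword has $D$ possible outputs, so it has a bad one with probability at most $1/2$. Fix functions for which at least $M_0/2$ messages have no bad output, and keep only these messages.

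To send $m$, the encoder transmits $x(m)$. The receiver returns the least $j$ for which $\psi_j$ is injective on its list. The encoder then sends $\psi_j(m)$ with a zero-error code of length $k'$ having $Q$ messages and at most $B'$ transcripts. This value identifies $m$ in the list. There are at most $BB'$ transcripts in total.
\end{proof}

\subsection{Converse}

The upper bound is the counting argument of \cite{sfn}. Given the message, the output sequence determines the input and hence the noise. Each message thus has $|\Z_n|$ possible outputs, and these sets are disjoint. So, on every channel and for every $B$,
\begin{align}
M(n,B)\le q^n/|\Z_n|. \label{pack}
\end{align}
It follows that $C_{0,B}\le C_{0f}\le\log q-h$.

\subsection{Achievability}

Fix $0<R<C_0$ and $0<\alpha<BR/(BR+h)$, so that $(1-\alpha)R>\alpha h/B$. In Lemma~\ref{lem:hash}, take $k=\Lambda=\lfloor\alpha n\rfloor$, $k'=n-k$ and $B'=1$. For large $n$,
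\[
\log M(k',1)\ge(1-\alpha)Rn,\qquad \log\big(\Lambda^2D^{1/B}\big)=\frac{\alpha h}{B}\,n+o(n),
\]
so the lemma applies. Since $\log q-h\ge C_0>0$, it gives
\[
\log M(n,B)\ge\alpha n(\log q-h)-o(n).
\]
Letting $\alpha\to BR/(BR+h)$ and then $R\to C_0$ proves Theorem~\ref{thm:main}.

\section{Proof of Sharpness}\label{sec:sharp}

We first record a way to build irreducible channels. Let $\A\subseteq\X^L$ be a nonempty set of words, called \emph{noise frames}. Take the nonempty prefixes of these words as vertices. Join each proper prefix to its one-letter extensions, and each complete frame to all one-letter prefixes. Label every edge by the last letter of its target. This defines an irreducible channel, the \emph{frame channel} of $\A$, whose noise sequences are the windows of concatenations of frames. Since $|\A|^N\le|\Z_{NL}|\le L|\A|^{N+1}$, its entropy is
\begin{align}
h=\tfrac1L\log|\A|. \label{frame}
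\end{align}

\subsection{The Channels}

Choose positive integers $r,p,g$ with $r:p:g=\eta:(c-\gamma):\gamma$. Then $r/p=\kappa\ge1$. For a positive integer $w$, let $L=(r+p+g)w$, so that
\begin{align}
rw\log q=L\eta,\qquad gw\log q=L\gamma,\qquad (g+p)w\log q=Lc. \label{scale}
\end{align}
Let $\ell=\lceil\sqrt L\rceil$, and take $w$ large enough that $gw\ge2\ell$.

Number the positions of a frame $0,\dots,L-1$. Let $\mathcal K_1=\{0,\dots,\ell-1\}$, and let $\mathcal K_0$ consist of $L-1$ and the positive multiples of $\ell$ below $L$. These sets are disjoint and have at most $2\ell$ elements together. Choose $gw$ \emph{clean} positions, including $\mathcal K_0\cup\mathcal K_1$. Divide the other positions into \emph{slots} $1,\dots,r+p$, each with $w$ positions. The \emph{marker} $\mu\in\X^L$ equals $1$ on $\mathcal K_1$ and $0$ elsewhere. It is a synchronization pattern of the type introduced by Levenshtein \cite{lev}.

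A noise frame is a word $\mu\oplus e$, where $e$ vanishes outside some set of $r$ slots, called the \emph{jammed set}. We use two channels.
\begin{itemize}
\item $W_w^*$ is the frame channel of the set of all these words.
\item $W_w$ allows only windows of those concatenations in which the jammed set changes at most four times.
\end{itemize}
The channel $W_w$ fits Definition~\ref{def:ch}: a vertex records the position in the frame, the jammed set, and the number of changes so far. Every noise sequence of $W_w$ is a noise sequence of $W_w^*$. Hence codes for $W_w^*$ also work on $W_w$, and converses for $W_w$ also hold for $W_w^*$.

\begin{lem}\label{lem:par}
The entropy of $W_w$ is $\eta$, and that of $W_w^*$ lies in $[\eta,\eta+1/w]$. Both channels have $C_0\ge\gamma$.
\end{lem}

\begin{proof}
The number of noise frames is between $q^{rw}$ and $2^{r+p}q^{rw}$, so \eqref{frame} and \eqref{scale} give the claim on the entropy of $W_w^*$. For $W_w$, it follows from
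\[
q^{rwN}\le|\Z_{NL}|\le L\,(N+1)^4\,2^{5(r+p)}\,q^{rw(N+1)}.
\]

We next construct a code without feedback for $W_w^*$. Say that the noise has \emph{phase} $\theta$ if time $i$ falls on position $i+\theta \bmod L$. Every $\delta\in\{1,\dots,L-1\}$ can be written as $a_0-a_1$ with $a_0\in\mathcal K_0$ and $a_1\in\mathcal K_1$, by taking the least $a_0\ge\delta$. So, for phases $\theta$ and $\theta+\delta$, there is a time $i\le L$ at which the first forces $z_i=1$ and the second forces $z_i=0$. The encoder begins with $L$ zeros, from which the receiver learns the phase.

For each phase, exactly $Ngw$ of the next $NL$ times are clean. Choose words in $\X^{NL}$ greedily so that any two differ at some clean time of every phase. Each choice excludes at most $Lq^{NL-Ngw}$ words, so we obtain at least $q^{Ngw}/L$ codewords. The receiver subtracts the marker and decodes from the clean times. By \eqref{scale}, the rate tends to at least $\gamma$.
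\end{proof}

\subsection{Converse}\label{sec:conv}

Fix a zero-error code of length $n=NL$ with $M$ messages and transcript set $\T$, where $|\T|\le B$. We only use noise whose frames begin at times $1,L+1,2L+1,\dots$.

For $0\le t\le N$, let $\Pi_t$ be the partition of $\T$ into \emph{cells} according to the first $tL$ feedback symbols. Each partition refines the previous one, $\Pi_0=\{\T\}$, and $\Pi_N$ consists of singletons. Write $v_t(\tau)$ for the cell of $\Pi_t$ containing the transcript $\tau$. A \emph{node} is a pair $(t,v)$ with $1\le t\le N$ and $v\in\Pi_t$. Let $x(m,t,v)\in\X^L$ be the input in frame $t$ when the message is $m$ and the feedback is that specified by $v$.

Call a node $(t,v)$ \emph{fresh} if $v\notin\Pi_{t-1}$. When a cell splits into $j\ge2$ cells, it creates $j\le2(j-1)$ fresh nodes and increases the number of cells by $j-1$. Hence there are at most $2(B-1)$ fresh nodes.

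The idea is to prepare one competing message for each of several classes of transcripts. The noise must keep all these competitors plausible until the feedback shows which one is needed. It does so by sharing its $r$ jammed slots among the classes.

\begin{defi}[Allocation]
An \emph{allocation} consists of a partition of $\T$ into \emph{classes} and, for each node $(t,v)$ and each class $J$ meeting $v$, a set $P(t,v,J)\subseteq\{1,\dots,r\}$ with at most $p$ elements. We require that
\begin{itemize}
\item[(A1)] at each node, the sets of different classes are disjoint;
\item[(A2)] for each class $J$ and each $\tau\in J$, the set $P(t,v_t(\tau),J)$ changes at most four times as $t$ runs from $1$ to $N$.
\end{itemize}
The \emph{cost} of a class is
\[
\cost(J)=\sum_{(t,v):\,v\cap J\ne\emptyset}\big(g+p-|P(t,v,J)|\big).
\]
\end{defi}

The next lemma adapts the pigeonhole argument behind the generalized Singleton bound for list decoding \cite{st} to noise that must be chosen causally.

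\begin{lem}\label{lem:cost}
For a zero-error code on $W_w$, every allocation satisfies
\[
\log M\le w\log q\cdot\max_J\cost(J)+2(B-1)L\log q+\log B.
\]
\end{lem}

\begin{proof}
For a class $J$, let the \emph{$J$-signature} of a message $m$ consist of
\begin{itemize}
\item the whole word $x(m,t,v)$ at every fresh node, and
\item the entries of $x(m,t,v)$ outside the slots $1,\dots,r+|P(t,v,J)|$, at every node with $v\cap J\ne\emptyset$.
\end{itemize}
It takes at most $q^{2(B-1)L+w\cost(J)}$ values. So at most that many messages have a $J$-signature shared by no other message. There are at most $B$ classes. If the stated bound fails, there is therefore one message $m$ such that, for every class $J$, some message $m_J\ne m$ has the same $J$-signature as $m$.

For $v\cap J\ne\emptyset$, put
\[
d(t,v,J)=x(m,t,v)\ominus x(m_J,t,v).
\]
This word vanishes outside the slots $1,\dots,r+|P(t,v,J)|$, and it is zero at fresh nodes. Define $e(t,v)$ to equal $0\ominus d(t,v,J)$ on the slots in $P(t,v,J)$, for each class $J$ meeting $v$, and to be zero elsewhere. This is consistent by (A1). The word $e(t,v)$ vanishes outside the slots $1,\dots,r$, and it is zero at fresh nodes.

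Send $m$, and choose the noise frame by frame with the constant jammed set $\{1,\dots,r\}$. The noise before frame $t$ extends to a sequence in $\Z_n$, so the feedback before that frame specifies a cell $v\in\Pi_{t-1}$. If $v\in\Pi_t$, use the noise frame $\mu\oplus e(t,v)$. Otherwise use $\mu$.

Let $\tau$ be the resulting transcript and write $v_t=v_t(\tau)$. In the first case $v_t=v$, and in the second case $(t,v_t)$ is fresh. In both cases the noise in frame $t$ equals $\mu\oplus e(t,v_t)$. Let $J$ be the class of $\tau$. The output in frame $t$ is
\begin{align}
x(m,t,v_t)\oplus\mu\oplus e(t,v_t)=x(m_J,t,v_t)\oplus\mu\oplus e'_t, \label{same}
\end{align}
where $e'_t=e(t,v_t)\oplus d(t,v_t,J)$.

Write $P_t=P(t,v_t,J)$. The two terms of $e'_t$ cancel on the slots in $P_t$, so $e'_t$ vanishes outside the $r$ slots
\[
\{1,\dots,r+|P_t|\}\setminus P_t .
\]
By (A2), this set changes at most four times. Hence the frames $\mu\oplus e'_t$ form a noise sequence of $W_w$.

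Now send $m_J$ with this noise. If the outputs before time $i$ agree with those obtained for $m$, then the feedback before time $i$ agrees with $\tau$. By \eqref{same}, the outputs at time $i$ then agree too. By induction, $m$ and $m_J$ produce the same output sequence, a contradiction.
\end{proof}

To choose the classes, we use a greedy partition of the tree of transcripts.

\begin{lem}\label{lem:tree}
Let $s\ge2$ and $0\le N_1\le N$ be integers. The set $\T$ can be partitioned into classes of size at most $2s-2$, each contained in a cell of $\Pi_{N_1}$, with the following property. For every $t\ge N_1$ and $v\in\Pi_t$, at most one class $J$ satisfies $0<|J\cap v|<s$.
\end{lem}

\begin{proof}
We work from $t=N$ down to $t=N_1$, forming classes and leaving each cell a \emph{remainder} of fewer than $s$ unassigned transcripts. At $t=N$, each singleton is its own remainder.

For $v\in\Pi_t$ with $t<N$, add the remainders of its subcells in $\Pi_{t+1}$, one at a time, to an initially empty pool. Whenever the pool has at least $s$ elements, declare it a class and empty it. Such a class has at most $2s-2$ elements. The final pool is the remainder of $v$. At the end, declare each nonempty remainder at level $N_1$ a class.

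A remainder is never divided, so the remainder of $v$ lies in a single class. Every other class meeting $v$ is contained in $v$ and has at least $s$ elements.
\end{proof}

We now give the allocations. Terms written $O(1)$ do not depend on $n$ or on the code.

\emph{Case (ii).} Here $Bp\le r$. Take singleton classes, and give each its own fixed set of $p$ slots. Every class has cost $Ng$. By Lemma~\ref{lem:cost} and \eqref{scale},
\begin{align}
\log M\le n\gamma+O(1). \label{convA}
\end{align}

\emph{Cases (i) and (iii).} Let $N=(Bg+r)\nu$ for a positive integer $\nu$, and put $N_1=Bg\nu$. Take the classes of Lemma~\ref{lem:tree} with $s=1+\lceil p/g\rceil$. Every class satisfies
\begin{align}
|J|\,r\le Bp. \label{size}
\end{align}
In case (i), this holds because $r=p$. In case (iii), it holds because $|J|\le2\lceil p/g\rceil\le B/\kappa$.

For the frames $t\le N_1$, list the $rN_1=Brg\nu$ pairs (slot, frame) in the order
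\[
(1,1),\dots,(1,N_1),\ (2,1),\dots,(2,N_1),\ \dots,\ (r,N_1).
\]
Give the classes disjoint runs of consecutive pairs, with $|J|rg\nu$ pairs for class $J$. This is the wrap-around rule of scheduling \cite{mcn}. Let $P(t,v,J)$ be the set of slots $a$ for which $(a,t)$ lies in the run of $J$. These sets satisfy (A1).

By \eqref{size}, a run has length at most $pN_1$, so $|P(t,v,J)|\le p$. As $t$ increases, the set changes only at the two ends of the run, hence at most twice. Each class meets exactly one cell for each $t\le N_1$. These frames therefore contribute
\begin{align}
(g+p)N_1-|J|rg\nu \label{early}
\end{align}
to $\cost(J)$.

For $t>N_1$, let $P(t,v,J)=\{1,\dots,p\}$ if $0<|J\cap v|<s$, and let it be empty if $|J\cap v|\ge s$. Lemma~\ref{lem:tree} gives (A1). For $\tau\in J$, the number $|J\cap v_t(\tau)|$ is nonincreasing in $t$, so the set changes at most once in these frames. Counting one more change between frames $N_1$ and $N_1+1$, we have at most four in all. This proves (A2).

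A node with $t>N_1$ contributes $g$ to $\cost(J)$ if $0<|J\cap v|<s$, and $g+p\le gs$ if $|J\cap v|\ge s$. Either way it contributes at most $g|J\cap v|$. The last $r\nu$ frames thus contribute at most $|J|rg\nu$, which cancels the negative term in \eqref{early}. Hence $\cost(J)\le(g+p)N_1$ for every class. By Lemma~\ref{lem:cost} and \eqref{scale},
\begin{align}
\log M\le N_1Lc+O(1)=n\,\frac{B\gamma}{B\gamma+\eta}\,c+O(1). \label{convB}
\end{align}

Since $M(n,B)$ is nondecreasing in $n$, the bounds \eqref{convA} and \eqref{convB} extend to all $n$. They hold for both $W_w$ and $W_w^*$.

\subsection{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor}}

The value $B=1$ always falls under case (ii). So \eqref{convA} and Lemma~\ref{lem:par} give $C_0=\gamma$ for both channels. Theorem~\ref{thm:main} and the converse now show that, in cases (i)--(iii),
\[
\max\Big\{\gamma,\frac{B\gamma(\log q-h)}{B\gamma+h}\Big\}\le C_{0,B}\le\max\Big\{\gamma,\frac{B\gamma c}{B\gamma+\eta}\Big\}.
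\]
For $W_w$ we have $h=\eta$, and the two sides coincide. For the irreducible channels $W_w^*$ we have $h\to\eta$ as $w\to\infty$. This proves Theorem~\ref{thm:sharp}.

For entropies above $\frac12\log q$ we need one more lemma.

\begin{lem}\label{lem:zero}
If $\A\ominus\A=\X^L$, then the frame channel of $\A$ has $M(n,B)\le q^{2(B-1)L}$ for all $n$ and $B$.
\end{lem}

\begin{proof}
We may assume $n=NL$ and use the notation of Section~\ref{sec:conv}. If a code has more than $q^{2(B-1)L}$ messages, then two of them, $m\ne m'$, have equal inputs at all fresh nodes. Send $m$ with noise frames $z_t\in\A$, chosen together with frames $z'_t\in\A$ as follows. Let $v\in\Pi_{t-1}$ be the cell reached before frame $t$. If $v\in\Pi_t$, choose them so that
\[
x(m,t,v)\oplus z_t=x(m',t,v)\oplus z'_t .
\]
Otherwise the next node is fresh, and we take any $z_t=z'_t$. The displayed equation then holds at every node visited. By the induction in Lemma~\ref{lem:cost}, the message $m'$ with noise frames $z'_t$ produces the same output as $m$. So the code is not zero-error.
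\end{proof}

We turn to Corollary~\ref{cor}. An input word is confusable with at most $|\Z_n|^2$ words, so greedy selection gives $C_0\ge\log q-2h$, as in \cite{sfn}. The left side of \eqref{main} is nondecreasing in $C_0$. For $2h<\log q$, replacing $C_0$ by $\log q-2h$ turns it into \eqref{phi}. Hence $C_{0,B}\ge\Phi_B(h)$.

For the converse, case (i) of Theorem~\ref{thm:sharp} and continuity give $\Psi\le\Phi_B$ on $[0,\frac12\log q]$. For the remaining range, let $0\le a\le L/2$, and let $\A$ consist of the words of length $L$ that vanish on the first $a$ or on the last $a$ positions. Then $\A\ominus\A=\X^L$, so $C_{0,B}=0$ by Lemma~\ref{lem:zero}. By \eqref{frame}, the entropy is within $1/L$ of $(1-a/L)\log q$. These entropies approach every point of $[\frac12\log q,\log q]$, so $\Psi\le0$ there.

\section{Proof of the Logarithmic Feedback Bounds}\label{sec:log}

\subsection{Achievability}

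Suppose $C_{0f}>0$ and $0<R<\log q-h$. Fix $\Lambda$ with $(1-1/\Lambda)\log q-h>R$. Since $C_{0f}>0$, we can fix $k'$ with $M(k',q^{k'})\ge\Lambda^2q$. Apply Lemma~\ref{lem:hash} with $k=B=n-k'$ and $B'=q^{k'}$. Its hypothesis holds because $D^{1/k}\le q$. It gives $M(n,q^{k'}n)\ge2^{nR}$ for large $n$, which is Theorem~\ref{thm:log}(a). Together with \eqref{pack}, this also shows that $C_{0f}=\log q-h$.

\subsection{A Channel That Needs Logarithmic Feedback}

Let $q=7$, $\mathcal U=\{3,5,6\}$ and $\mathcal V=\{0,1,2,4\}$. Consider the frame channel of
\[
\A=\big(\mathcal U\times\mathcal U\times\{0,1,2\}\big)\ \cup\ \big(\mathcal U\times\mathcal V\times\{0,4\}\big).
\]
It has $27+24=51$ frames, so $h=\frac13\log51$.

We have $\mathcal U\ominus\mathcal U=\mathcal V\ominus\mathcal V=\X$. The differences of $\{0,1,2\}$ are $0,\pm1,\pm2$, and those of $\{0,4\}$ are $0,\pm3$. Hence $\A\ominus\A=\X^3$, and Lemma~\ref{lem:zero} gives $M(n,B)\le7^{6(B-1)}$.

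With complete feedback, however, six channel uses carry one bit from any initial state. Every frame begins in $\mathcal U$ and ends in $\mathcal V$. So a noise symbol in $\mathcal V$ is followed by one in $\mathcal U$ exactly at the frame boundaries. The encoder sends zeros until this pattern appears. Both ends then know that a frame has begun at the current time $i\le4$.

The encoder sends one more zero, which reveals $z_{i+1}$ to both ends. It then sends the bit at time $i+2$:
\begin{itemize}
\item If $z_{i+1}\in\mathcal U$, it sends $0$ or $3$. The output sets are $\{0,1,2\}$ and $\{3,4,5\}$.
\item If $z_{i+1}\in\mathcal V$, it sends $0$ or $1$. The output sets are $\{0,4\}$ and $\{1,5\}$.
\end{itemize}
In both cases the bit is decoded without error. Thus $C_{0f}>0$, and so $C_{0f}=\log7-\frac13\log51$. This proves Theorem~\ref{thm:log}(b).

\medskip
\noindent\textbf{Remark:} On this channel every word is a difference of two noise sequences, which is the condition in \cite[Thm.~1]{sfn}. That condition does imply $C_0=0$. But the two noise sequences may have to depend on future symbols of the difference, and an encoder with feedback chooses those symbols after seeing the past noise.

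\section{Examples}\label{sec:ex}

The first example has an explicit capacity for every amount of feedback. The other two apply Theorem~\ref{thm:main} to familiar channels.

\begin{ex}
Take the binary channel $W_{12}$ with $r=p=g=1$. Its frames have length $36$, with $12$ clean positions and two slots, one of which is jammed. Here $h=C_0=1/3$, and case (i) gives
\[
C_{0,B}=\frac23\cdot\frac{B}{B+1}\qquad\text{for all }B\ge1.
\]
One feedback bit in the whole block raises the capacity from $1/3$ to $4/9$. Each further feedback value raises it again, and no finite $B$ reaches $C_{0f}=2/3$.
\end{ex}

\begin{ex}
Let $q=5$, with noise in $\{0,1\}$ and no two consecutive ones. This is the Gilbert--Elliott example of \cite{sfn}, where $h=\log\frac{1+\sqrt5}2$ and $C_{0f}\approx1.628$. Shannon's code $\{(a,2a \bmod 5):a\in\X\}$ corrects all noise in $\{0,1\}^2$, so $C_0\ge\frac12\log5\approx1.161$. Theorem~\ref{thm:main} yields
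\[
C_{0,2}\ge1.253,\qquad C_{0,8}\ge1.514,\qquad C_{0,64}\ge1.612 .
\]
Six bits, sent once, give more than $99\%$ of the feedback capacity.
\end{ex}

\begin{ex}
The pentagon channel has $q=5$ and unconstrained noise in $\{0,1\}$, so $h=1$. Lov\'asz \cite{lovasz} proved that $C_0=\frac12\log5\approx1.161$. Theorem~\ref{thm:main} gives $C_{0,7}\ge1.177$. A single seven-valued feedback symbol is therefore enough to exceed the capacity without feedback.
\end{ex}

\section{Conclusion}\label{sec:con}

For finite-state additive noise channels with $2h<\log q$, the rate guaranteed by $B$ feedback transcripts is a weighted harmonic mean of $\log q-2h$ and $\log q-h$. One round of feedback achieves it, and further rounds do not improve the worst case. When $C_0=0$, the feedback capacity can still be positive, and a logarithmic number of feedback bits can be necessary.

It remains to find the best bound for a prescribed $C_0$ in the range of $B$ left open by Theorem~\ref{thm:sharp}. Another question is whether the gap $C_{0f}-C_{0,B}$ can be of order $1/B$, as $B\to\infty$, on a single irreducible channel.

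\begin{thebibliography}{99}

\bibitem{shannon} C.~E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, no.~3, pp.~8--19, 1956.

\bibitem{zhao} L.~Zhao and H.~H. Permuter, ``Zero-error feedback capacity of channels with state information via dynamic programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~6, pp.~2640--2650, 2010.

\bibitem{sfn} A.~Saberi, F.~Farokhi, and G.~N. Nair, ``An explicit formula for the zero-error feedback capacity of a class of finite-state additive noise channels,'' in \emph{Proc. IEEE ISIT}, 2020. Numbering follows arXiv:2006.00892.

\bibitem{sfnj} A.~Saberi, F.~Farokhi, and G.~N. Nair, ``Zero-error feedback capacity for bounded stabilization and finite-state additive noise channels,'' \emph{IEEE Trans. Inf. Theory}, 2022. arXiv:2108.03874.

\bibitem{hkv} B.~Haeupler, P.~Kamath, and A.~Velingker, ``Communication with partial noiseless feedback,'' in \emph{Proc. APPROX/RANDOM}, 2015.

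\bibitem{ggz} M.~Gupta, V.~Guruswami, and R.~Y. Zhang, ``Binary error-correcting codes with minimal noiseless feedback,'' in \emph{Proc. ACM STOC}, 2023. arXiv:2212.05673.

\bibitem{rjlp} E.~Ruzomberka, Y.~Jang, D.~J. Love, and H.~V. Poor, ``Adversarial channels with $O(1)$-bit partial feedback,'' arXiv:2305.14541, 2023.

\bibitem{elias} P.~Elias, ``Zero error capacity under list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, pp.~1070--1074, 1988.

\bibitem{orlitsky} A.~Orlitsky, ``Worst-case interactive communication I: Two messages are almost optimal,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~5, pp.~1111--1126, 1990.

\bibitem{lev} V.~I. Levenshtein, ``One method of constructing quasilinear codes providing synchronization in the presence of errors,'' \emph{Probl. Inf. Transm.}, vol.~7, no.~3, pp.~215--222, 1971.

\bibitem{st} C.~Shangguan and I.~Tamo, ``Combinatorial list-decoding of Reed--Solomon codes beyond the Johnson radius,'' in \emph{Proc. ACM STOC}, 2020.

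\bibitem{mcn} R.~McNaughton, ``Scheduling with deadlines and loss functions,'' \emph{Management Science}, vol.~6, no.~1, pp.~1--12, 1959.

\bibitem{lovasz} L.~Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~1, pp.~1--7, 1979.

\end{thebibliography}

\end{document}
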